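# The Number of Facets of the Family Variable Polytope: Small and Unrestricted Parent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programming methods for Bayesian network structure learning optimise over the *family variable polytope*, whose facets are the strongest cutting planes available to them. These facets have been listed for up to four nodes, but the growth of their number has remained undetermined. We find the asymptotic value of its logarithm in the two standard settings. For $p$ nodes we show that (i) under any fixed limit $\kappa\ge2$ on parent set size there are $p^{(1-o(1))N}$ facets, where $N$ is the number of family variables; (ii) under such a limit, a vanishing fraction of the facets are score-equivalent; and (iii) with no limit there are $p^{(1+o(1))2^p}$ facets, so that each additional node roughly squares their number.

## 1. Introduction

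Score-based Bayesian network structure learning (BNSL) asks for an acyclic digraph (DAG) maximising a sum of local scores, one for each node and its parent set. With an indicator variable for each such *family*, this becomes linear optimisation over the convex hull of DAGs. Branch-and-cut solvers approximate that hull by valid inequalities, chiefly the cluster constraints of Jaakkola, Sontag, Globerson, and Meila (2010) and their generalisation by Cussens (2011).

Cussens, Järvisalo, Korhonen, and Bartlett (2017) computed the hull in the smallest cases. It has 3, 17 and 135 facets on two, three and four nodes, and 78 facets on four nodes when at most two parents are allowed. We ask how these sequences grow. The logarithm of the number of facets is the number of bits needed to name one, so it measures how rich any complete description must be.

The best earlier lower bound we know of comes from *score-equivalent* facets, whose inequalities do not distinguish Markov equivalent DAGs. For unrestricted parent sets, Cussens, Haws, and Studený (2017) showed that these correspond to extreme supermodular functions. They include the matroid facets of Studený (2015). Loho, Padrol, and Poullot (2025) constructed $2^{2^{p-2}}$ extreme supermodular functions for large $p$. From above, general results on 0/1-polytopes (Ziegler, 2000) give $2^{O(p^22^p)}$ facets.

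For two parents, Coons, Hollering, and Chakrabarty Paul (2026) found a facet of the related characteristic imset polytope for each connected graph, which gives $2^{\Omega(p^2)}$ facets of that polytope. Bárány and Pór (2001) proved that an $n$-dimensional 0/1-polytope can have $n^{\Omega(n)}$ facets, and Castillo and Ferroni (2026) constructed examples with nearly $n!$. These last two results do not concern the polytopes of BNSL.

Write $\phi(p,\kappa)$ for the number of facets with $p$ nodes and at most $\kappa$ parents, $N$ for the dimension, and $\phi(p)=\phi(p,p-1)$. Logarithms are to base 2, and $c,C$ denote positive absolute constants. Our contributions are as follows.

- For small parent sets we prove in Section 3 that, for large $p$ and $2\le\kappa\le p^{1/3}$,
$$\Big(\frac{cp}{\kappa\log p}\Big)^{N}\le\phi(p,\kappa)\le p^N+N.$$
In particular, $\log\phi(p,2)\sim\frac12p^3\log p$. By contrast, the branching theorem of Edmonds (1967) gives $\phi(p,1)\le2^p+p^2$.
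- For fixed $\kappa\ge2$ we show that at most $\phi(p,\kappa)^{1/(\kappa+1)+o(1)}$ facets are score-equivalent (Section 3.3).
- For unrestricted parent sets we prove in Sections 4 and 5 that, for large $p$,
$$\Big(\frac{cp}{\log^4p}\Big)^{2^p}\le\phi(p)\le(Cp\log p)^{2^p}.$$
This improves both earlier bounds by an unbounded factor in the exponent, and shows that $\log\phi(p)\sim2^p\log p$.

Section 2 supplies the definitions and two elementary counting tools.

## 2. The Family Variable Polytope

In this section we fix notation and collect the polyhedral facts used later.

### 2.1 Families and Facets

Let $V$ be a set of $p\ge2$ nodes. A *family* $i\leftarrow J$ consists of a node $i$ and a set $J\subseteq V\setminus\{i\}$. A DAG is encoded by setting $x_{i\leftarrow J}=1$ if $J$ is the parent set of $i$, and $x_{i\leftarrow J}=0$ otherwise. We write $S+i$ for $S\cup\{i\}$.

**Definition 1.** The *family variable polytope* $P(p,\kappa)$ is the convex hull of the DAGs on $V$ with parent sets of size at most $\kappa$. Its coordinates are the $N=p\sum_{j=1}^{\kappa}\binom{p-1}{j}$ variables with $1\le|J|\le\kappa$.

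We use $x_{i\leftarrow\emptyset}$ as an abbreviation for $1-\sum_{J\ne\emptyset}x_{i\leftarrow J}$, and allow it to appear in inequalities. A vertex is *tight* for an inequality if it satisfies it with equality.

**Proposition 2** (Cussens, Järvisalo, et al., 2017, Sections 4.4 and 6.1). *The polytope $P(p,\kappa)$ has dimension $N$. Apart from the $N$ bounds $x_{i\leftarrow J}\ge0$, each facet is defined by an inequality $\pi x\le\pi_0$ in its $N$ coordinates with $\pi_0>0$. For such a facet, each of the $N$ families occurs in a tight DAG.*

We call the facets with $\pi_0>0$ *nontrivial*.

### 2.2 Counting Facets

Both of our lower bounds are obtained on a face.

**Lemma 3.** *Let $\Phi$ be a face of a polytope $P$.*

1. *$P$ has at least as many facets as $\Phi$.*
2. *Let $\pi x\le\pi_0$ be valid on $\Phi$ and tight at some but not all of its vertices. Suppose that, whenever $\mu x$ is constant on the tight vertices, $\mu x-\lambda\pi x$ is constant on $\Phi$ for some $\lambda$. Then the inequality defines a facet of $\Phi$.*

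*Proof.* A facet $G$ of $\Phi$ is an intersection of facets of $P$. One of these does not contain $\Phi$, and therefore meets $\Phi$ exactly in $G$. This proves (1). The hypothesis of (2) says that the tight vertices span an affine hyperplane in the affine hull of $\Phi$. ∎

The second tool is the volume argument that Ziegler (2000) attributes to Bárány.

**Lemma 4.** *A full-dimensional polytope $Q\subset\mathbb R^n$ with integer vertices and $0\in Q$ has at most $n!\operatorname{vol}(Q)$ facets that avoid the origin.*

*Proof.* The pyramids over these facets with apex $0$ have disjoint interiors. Each contains a full-dimensional simplex with integer vertices, and so has volume at least $1/n!$. ∎

**Proposition 5.** $\phi(p,\kappa)\le p^N+N$.

*Proof.* The polytope lies in a product of $p$ unit simplices of dimension $N/p$. By Lemma 4 it has at most $N!/((N/p)!)^p\le p^N$ nontrivial facets. ∎

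## 3. Facets for Small Parent Sets

In this section we show that Proposition 5 is nearly attained once two parents are allowed. We divide most of the nodes into blocks. For almost every pair of a block and a parent set, we can then rank the nodes of the block arbitrarily, and different rankings give different facets.

### 3.1 A Face that Selects a Block and a Parent Set

Let $\kappa\ge2$, $k\ge3$ and $b\ge2$ satisfy
$$p\ge b(k+2)+5k,\qquad\binom{(b-1)k}{\kappa}\ge2k.\tag{1}$$
Take disjoint *blocks* $B_g=\{v_{g,1},\dots,v_{g,k}\}$ for $1\le g\le b$. Let $\mathcal J_g$ consist of the $\kappa$-subsets of $\bigcup_{h\ne g}B_h$. The table introduces the other nodes and lists the parent sets we retain.

| Node | Parent sets |
|---|---|
| $v\in B_g$ | $\emptyset$; $\{q_\theta\}$ for $1\le\theta<k$; $J\in\mathcal J_g$; $\{t_h\}$ for $h\ne g$; $\{u_k\}$ |
| leader $v_{g,0}$ | $J\in\mathcal J_g$; $\{u_k\}$ |
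| selector $t_g$ | $\emptyset$; $\{u_k\}$ |
| $o_r$, $0\le r\le k$ | $\{v_{g,r},t_g\}$ for $1\le g\le b$ |
| $u_r$, $1\le r\le k$ | $\{u_{r-1},o_r\}$, where $u_0$ means $o_0$ |
| ticket $y_j$, $1\le j\le k$ | $\emptyset$; $\{u_k\}$ |
| $s_\theta$, $1\le\theta\le k-2$ | $\{s_{\theta-1},y_\theta\}$ |
| $q_\theta$, $1\le\theta\le k-1$ | $\{s_{\theta-1},y_\theta\}$; $\{s_{\theta-1},y_{\theta+1}\}$ |
| $s_0$ and all remaining nodes | $\emptyset$ |

Setting all unlisted variables to zero, including unlisted $x_{i\leftarrow\emptyset}$, defines a face of $P(p,\kappa)$.

Call a node *late* if its parent set is $\{u_k\}$. No ancestor of $u_k$ can be late. We say that $q_\theta$ *requires* $\theta$ tickets, namely $y_1,\dots,y_{\theta-1}$ and its own ticket parent.

Pass to a smaller face $\Phi$ by maximising, in turn,

1. the number of late selectors;
2. the number of nodes $v_{h,r}$, $0\le r\le k$, that are late or have a selector as their parent;
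3. the number of late nodes $v_{h,r}$.

**Lemma 6.** *The vertices of $\Phi$ correspond to the following choices: an index $g$; a set $J\in\mathcal J_g$; the set $E$ of parentless tickets; a listed parent set for each $q_\theta$; and, for each $v\in B_g$, one of the parent sets $\emptyset$, $J$ or $\{q_\theta\}$. The last is allowed only if all tickets required by $q_\theta$ lie in $E$. All other parent sets are determined by $(g,J)$.*

*Proof.* The selector parent of each $o_r$ is an ancestor of $u_k$. Thus at most $b-1$ selectors are late. In the case of equality, all the $o_r$ use the same index $g$. The nodes $v_{g,r}$ are then ancestors of $u_k$, so none is late or has a parent $t_h$ with $h\ne g$.

The second quantity is therefore at most $(b-1)(k+1)$, with equality when it counts every $v_{h,r}$ with $h\ne g$.

The leader $v_{g,0}$ has some parent set $J\in\mathcal J_g$. The members of $J$ are ancestors of $u_k$, so they must have parent set $\{t_g\}$. The third quantity is largest when all other $v_{h,r}$ with $h\ne g$ are late. Then $J$ is the only member of $\mathcal J_g$ available to a node of $B_g$. If such a node has parent $q_\theta$, the required tickets are ancestors of $u_k$ and so lie in $E$.

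Conversely, each choice in the statement gives a digraph attaining all three bounds. It is acyclic after the edges leaving $u_k$ are deleted, and no late node has a path to $u_k$. Hence it is a DAG. ∎

### 3.2 Harmonic Inequalities

Let $H_\theta=1+\frac12+\dots+\frac1\theta$, with $H_0=0$. For $0\le\theta<k$ put $G(\theta)=\sum_{j=0}^{k-1}H_{\max(\theta,j)}$. Passing from $\theta-1$ to $\theta$ increases $\theta$ terms by $1/\theta$ each, so
$$G(\theta)=G(0)+\theta.\tag{2}$$

For each $g$ and $J\in\mathcal J_g$ choose a *ranking*, that is, a bijection $a_{g,J}:B_g\to\{0,\dots,k-1\}$. Consider the inequality
$$\sum_{g}\sum_{v\in B_g}\Big(\sum_{J\in\mathcal J_g}H_{a_{g,J}(v)}\,x_{v\leftarrow J}+\sum_{\theta=1}^{k-1}H_\theta\,x_{v\leftarrow\{q_\theta\}}\Big)-\sum_{j=1}^kx_{y_j\leftarrow\emptyset}\le G(0).\tag{3}$$
Rankings arise here as they do in the greedy description of the vertices of a polymatroid (Edmonds, 1970). The additional work is to ensure that the coefficients are determined up to one common factor.

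For this purpose we reserve $2k$ members of each $\mathcal J_g$. Their rankings are obtained from one fixed ranking by exchanging rank $0$ with rank $j$, or rank $k-1$ with rank $j$, for $0\le j<k$. They include the fixed ranking itself. All other rankings are arbitrary.

**Proposition 7.** *Inequality (3) defines a facet of $\Phi$, and different choices of rankings give different facets.*

*Proof.* Write (3) as $\pi x\le G(0)$. At a vertex of $\Phi$, put $\theta=\min(|E|,k-1)$. Each $v\in B_g$ contributes at most $H_{\max(\theta,a_{g,J}(v))}$, and other blocks contribute nothing. By (2), $\pi x\le G(\theta)-|E|\le G(0)$. The inequality is strict when all nodes of $B_g$ are parentless.

For any $g$, $J$ and $0\le\theta<k$, define a tight vertex $x(g,J,\theta)$ as follows. Take $E=\{y_1,\dots,y_\theta\}$ and give every $q_j$ its first listed parent set. Give parent set $\{q_\theta\}$ to the nodes of rank less than $\theta$, and $J$ to the rest of $B_g$. Each of the following changes produces another tight vertex.

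- (a) The node of rank $\theta$ switches to $\{q_\theta\}$, or to $\emptyset$ if $\theta=0$.
- (b) Some $q_j$ with $j\ne\theta$ switches to its second parent set.
- (c) For $\theta\ge1$, the node $q_\theta$ switches to its second parent set, and $y_{\theta+1}$ replaces $y_\theta$ in $E$.

Suppose that $\mu x$ is constant on the tight vertices. Adding a constant to all coefficients of one node changes $\mu x$ by a constant. We may thus assume that $\mu_{v\leftarrow\emptyset}=0$ for block nodes and $\mu_{y_j\leftarrow\{u_k\}}=0$ for tickets. Write $m_v(\theta)=\mu_{v\leftarrow\{q_\theta\}}$ and $m_v(0)=0$.

By (b) with $\theta=0$, the two parent sets of each $q_j$ have equal coefficients. By (c), all the $\mu_{y_j\leftarrow\emptyset}$ then have a common value $-\lambda$. By (a), $\mu_{v\leftarrow J}=m_v(a_{g,J}(v))$. Comparing $x(g,J,\theta)$ with $x(g,J,\theta-1)$ now gives
$$\sum_{v\in B_g:\ a_{g,J}(v)<\theta}\big(m_v(\theta)-m_v(\theta-1)\big)=\lambda.\tag{4}$$

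Fix $g$ and $\theta\ge1$. Let $\Delta_j$ be the difference $m_v(\theta)-m_v(\theta-1)$ for the node of rank $j$ in the fixed ranking. Applying (4) to the reserved rankings shows that $\Delta_j=\Delta_0$ for $j\ge\theta$, and that $\Delta_j=\Delta_{k-1}$ for $j<\theta$. Hence all the $\Delta_j$ equal $\lambda/\theta$. It follows that $m_v(\theta)=\lambda H_\theta$.

By Lemma 6, the value of $\mu x-\lambda\pi x$ at a vertex therefore depends only on $(g,J)$. Every pair $(g,J)$ has a tight vertex, so this value is constant, and Lemma 3 applies.

Finally, fix $g$, $J$ and $1\le\theta<k$. There is a tight vertex with these $g,J$, with $|E|=\theta$, and with $x_{v\leftarrow\{q_\theta\}}=1$ exactly when $a_{g,J}(v)\le\theta$. Thus the facet determines the rankings. ∎

**Theorem 8.** *For sufficiently large $p$ and all $2\le\kappa\le p^{1/3}$,*
$$\Big(\frac{cp}{\kappa\log p}\Big)^{N}\le\phi(p,\kappa)\le p^N+N.$$
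*In particular, $\log\phi(p,\kappa)\sim N\log p$ whenever $2\le\kappa\le p^{o(1)}$.*

*Proof.* The upper bound is Proposition 5. For the lower bound take $k=\lceil p/(\kappa\log p)\rceil$ and $b=\lfloor(p-5k)/(k+2)\rfloor$. Then
$$(b-1)k=p-O(k+p/k)=p\Big(1-O\Big(\frac1{\kappa\log p}\Big)\Big),$$
and (1) holds. Since $\kappa^2/p\le p^{-1/3}$ and $N=p\binom{p-1}{\kappa}(1+O(\kappa/p))$, we have
$$N':=bk\left(\binom{(b-1)k}{\kappa}-2k\right)=N\big(1-O(1/\log p)\big).$$
There are $N'/k$ freely chosen rankings. Proposition 7 and Lemma 3 give
$$\phi(p,\kappa)\ge(k!)^{N'/k}\ge(k/e)^{N'}\ge(ck)^N.\qquad∎$$

### 3.3 Score-equivalent Facets

A facet is *score-equivalent* if the left-hand side of its inequality takes equal values on Markov equivalent DAGs. The proof below uses the set function representation of Cussens, Haws, and Studený (2017).

**Proposition 9.** *For fixed $\kappa\ge2$, at most $\phi(p,\kappa)^{1/(\kappa+1)+o(1)}$ facets of $P(p,\kappa)$ are score-equivalent.*

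*Proof.* Let $\pi x\le\pi_0$ define a nontrivial score-equivalent facet. For $|S|\le\kappa+1$, all complete DAGs on $S$, with the other nodes isolated, are Markov equivalent. Let $m(S)$ be their common weight under $\pi$. Then $\pi_{i\leftarrow J}=m(J+i)-m(J)$, and $m(S)=0$ for $|S|\le1$.

Put $D=\sum_{j=2}^{\kappa+1}\binom pj\sim N/(\kappa+1)$. Let $\delta_S\in\mathbb R^D$ be the unit vector indexed by $S$, with $\delta_S=0$ for $|S|\le1$. Let $Q$ be the image of $P(p,\kappa)$ under
$$x\mapsto\sum x_{i\leftarrow J}(\delta_{J+i}-\delta_J).$$
The images of the empty DAG and the DAGs with one nonempty parent set show that $Q$ is full-dimensional.

Our facet is the preimage of a face of $Q$ avoiding the origin. By maximality, it is also the preimage of a facet of $Q$ avoiding the origin. Since $Q$ lies in the $\ell_1$-ball of radius $2p$, Lemma 4 bounds the number of these by $(4p)^D$. Theorem 8 completes the proof. ∎

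## 4. An Upper Bound for Unrestricted Parent Sets

We now allow all parent sets. The dimension is then about $p2^{p-1}$, and Proposition 5 is far from sharp. In this section we improve it by representing each facet by a vector of length $d=2^p$. This vector is the table computed by dynamic programming for BNSL (Silander & Myllymäki, 2006), with the facet coefficients as scores.

### 4.1 Facets and Set Functions

A *step* is a pair $(S,S+i)$ with $i\notin S$. We identify it with the vector $\delta_{S+i}-\delta_S\in\mathbb Z^d$, where now every subset has its own unit vector. The step *admits* $i\leftarrow J$ if $J\subseteq S$. There are $pd/2$ steps, and equally many families when empty parent sets are included.

For each nontrivial facet, fix an inequality $\pi x\le\pi_0$ as in Proposition 2, and put $\pi_{i\leftarrow\emptyset}=0$. Let $f(S)$ be the largest weight under $\pi$ of a DAG on node set $S$. Then $f(\emptyset)=0$ and $f(V)=\pi_0$. Adding a sink to an optimal DAG shows that
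$$f\cdot a\ge\pi_F\quad\text{whenever the step $a$ admits the family $F$.}\tag{5}$$
Let $T_F$ be the set of steps admitting $F$ for which equality holds.

Sum (5) along a topological order of a DAG. This shows that the DAG is tight if and only if the step of each node lies in $T_F$ for that node's family $F$. By Proposition 2, $T_F$ is nonempty when $F$ has a nonempty parent set. For $F=i\leftarrow\emptyset$ it contains $(\emptyset,\{i\})$.

Choose $a_F\in T_F$ for each $F$. From the vectors $a-a_F$, over all $F$ and $a\in T_F$, choose a basis of their span. Let $R_F$ consist of $a_F$ and the steps chosen for $F$ in this basis. Then
$$\sum_F(|R_F|-1)\le d.\tag{6}$$
Primed symbols will refer to a second nontrivial facet.

**Lemma 10.** *If $R_F\subseteq T'_F$ for every family $F$, the two facets coincide.*

*Proof.* The vector $f'$ is orthogonal to the chosen basis, and hence to every $a-a_F$ with $a\in T_F$. Since $a_F\in T'_F$, we get $T_F\subseteq T'_F$. Every DAG on the first facet therefore lies on the second. ∎

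### 4.2 Counting by Types

Put $k=\lceil\log p\rceil$. Call $F$ *large* if $|R_F|>k$, and *small* otherwise. By (6), at most $d/k$ families are large.

The *type* of a facet records the large families, their numbers $|R_F|$, and the multiset union of their sets $R_F$. It does not record which step belongs to which family. The *rank* of the type is $\ell=\sum_{F\text{ large}}(|R_F|-1)$. Keeping only these degree sequences is in the spirit of the treatment of mixed subdivisions by Postnikov (2009).

**Lemma 11.** *There are at most $32^dp^\ell$ types of rank $\ell$.*

*Proof.* Multisets of $pd/2$ objects have generating function $(1-z)^{-pd/2}$. Evaluating at $z=1/p$ shows that at most $2^dp^s$ of them have size at most $s$. Also $p^{d/k}\le2^d$.

There are thus at most $4^d$ choices for the set of large families. The numbers $|R_F|-1$ form a composition of $\ell\le d$, for which there are at most $2^d$ choices. The multiset of steps has size at most $\ell+d/k$, giving at most $4^dp^\ell$ choices. ∎

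**Lemma 12.** *At most $(O(kp))^d/p^\ell$ facets have a given type of rank $\ell$.*

*Proof.* Consider two facets of this type. The sum
$$\sum_{F\text{ large}}\ \sum_{a\in R_F}(f'\cdot a-\pi'_F)$$
is unchanged when each $R_F$ is replaced by $R'_F$, so it is zero. Its terms are nonnegative by (5). Hence
$$R_F\subseteq T'_F\quad\text{for all large }F.\tag{7}$$

We associate a set of integer points with each facet. For every small $F$, choose positive integers $n_{F,a}$, for $a\in R_F$, with sum $k$. Put $u=\sum_{F\text{ small}}\sum_an_{F,a}\,a$. Let $w_1,\dots,w_\ell$ be the basis vectors belonging to large families, and define
$$X=\Big\{u+\sum_{j=1}^{\ell}c_jw_j:\ c_j\in\{0,\dots,p-1\}\Big\}.$$
This set has $p^\ell$ points, each of $\ell_1$-norm at most $(k+4)pd$.

Suppose that $X$ and $X'$ meet. By (7), $f'$ is orthogonal to all the $w_j$, and it is also orthogonal to all the $w'_j$. Therefore
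$$f'\cdot u=f'\cdot u'=k\sum_{F\text{ small}}\pi'_F.$$
By (5), this forces $R_F\subseteq T'_F$ for small $F$ as well. The facets then coincide by Lemma 10.

Distinct facets of this type thus have disjoint sets $X$. The number of points of $\mathbb Z^d$ with $\ell_1$-norm at most $\rho d$ is at most $2^d\binom{(\rho+1)d}{d}\le(2e(\rho+1))^d$. Taking $\rho=(k+4)p$ proves the lemma. ∎

**Theorem 13.** $\phi(p)\le(Cp\log p)^{2^p}$.

*Proof.* Multiply the bounds of Lemmas 11 and 12, so that $p^\ell$ cancels. Sum over $0\le\ell\le d$ and add the $N$ trivial facets. ∎

## 5. A Matching Lower Bound

Theorem 13 allows about $\log p$ bits for each subset of the nodes. In this section we attain this by assigning almost every subset an arbitrary value from a range of size $p^{1-o(1)}$. The remaining subsets receive fixed values, chosen so that ties with them determine the entire inequality up to scale.

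### 5.1 Inequalities from Labellings

Split $V$ into sets $U$ and $Z$, with $|Z|=r\ge2$. Let $\Phi$ now be the face on which any two nodes of $U$ are adjacent and each $z\in Z$ has parent set $\emptyset$ or $U$. It is obtained by setting variables to zero and making the two-node cluster constraints
$$\sum_{J\ni j}x_{i\leftarrow J}+\sum_{J\ni i}x_{j\leftarrow J}\le1\qquad(i,j\in U,\ i\ne j)$$
tight.

A vertex of $\Phi$ is specified by the set $Y$ of parentless nodes in $Z$, a chain of steps from $\emptyset$ to $U$, and a subset $Y'\subseteq Y$ for each step. At the step $(S,S+i)$, node $i$ receives parent set $S\cup Y'$.

Two sets are *neighbours* if they differ in one element. The larger is an *upper* neighbour of the smaller, and the smaller a *lower* neighbour of the larger. Fix an integer $L\ge1$.

**Definition 14.** A *profile* is a function $\gamma:2^Z\to\mathbb Z$ whose values at neighbours differ by at most $L$. Two special profiles are $\bot(Y)=-L|Y|$ and $\top(Y)=L|Y|$. A *labelling* assigns a profile $\gamma_S$ to each $S\subseteq U$, with $\gamma_\emptyset=\bot$ and $\gamma_U=\top$.

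Given a labelling, define
$$\pi_{i\leftarrow S\cup Y'}=\min_{Y'\subseteq Y\subseteq Z}\big(\gamma_{S+i}(Y)-\gamma_S(Y)\big),\qquad\pi_{z\leftarrow\emptyset}=-2L,\qquad\pi_{z\leftarrow U}=0.\tag{8}$$
At a vertex with parentless set $Y$, the nodes of $U$ contribute at most $\top(Y)-\bot(Y)=2L|Y|$. Hence $\pi x\le0$ is valid on $\Phi$. A vertex is tight exactly when its set $Y$ attains the minimum in (8) at every step.

Call a step *safe* if $\gamma_{S+i}-\gamma_S$ is nondecreasing under inclusion. At a safe step, the minimum in (8) is attained by $Y=Y'$. Every step leaving a set labelled $\bot$ is safe, as is every step entering a set labelled $\top$.

### 5.2 A Partial Colouring

The fixed labels come from a small *palette*. It consists of $\bot$, $\top$ and, for each ordered pair of neighbours $Y_1,Y_2\subseteq Z$ and each integer $0\le t\le L$, the three profiles
$$t\,\mathbf 1_{Y_1},\qquad t\,\mathbf 1_{Y_1}+\mathbf 1_{Y_2},\qquad\rho_{Y_1,Y_2,t}(Y)=\min\{t+L|Y\triangle Y_1|,\ L|Y\triangle Y_2|\}.$$
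Here $\mathbf 1_{Y_1}$ is one at $Y_1$ and zero at every other subset. The palette has $K\le3r2^r(L+1)+2$ members, which we number from $0$ to $K-1$ and call *colours*.

If a profile satisfies $\gamma(Y_1)-\gamma(Y_2)=t$, then $\gamma(Y)-\gamma(Y_2)\le\rho_{Y_1,Y_2,t}(Y)$ for all $Y$, with equality at $Y_1$ and $Y_2$. Thus
$$\rho_{Y_1,Y_2,t}-\gamma\quad\text{is minimised at both }Y_1\text{ and }Y_2.\tag{9}$$

**Lemma 15.** *Let $m\ge K$ and $s\ge6$ be integers with $|U|\ge2ms+1$. Some subsets of $U$ can be coloured, with $\emptyset$ coloured $\bot$ and $U$ coloured $\top$, so that the following hold.*

1. *Each colour class is connected under the neighbour relation.*
2. *Every uncoloured set, and some set of each colour, has upper neighbours of all colours.*
3. *In any labelling extending the colouring, every set lies on a chain of safe steps from $\emptyset$ to $U$.*
4. *The fraction of coloured sets is at most $K/m+2m(s+1)2^{-s}$.*

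*Proof.* Partition $U$ into $A$, $B$ and $\{w\}$, with $|A|,|B|\ge ms$. We first colour the subsets of $A$, using a checksum of the kind familiar from error-correcting codes.

Partition $A$ into groups $A_0,\dots,A_{m-1}$ of size at least $s$. Put
$$\sigma(S)=\Big(\sigma_0+\sum_jj\,|S\cap A_j|\Big)\bmod m.$$
By averaging, we can choose $\sigma_0$ so that at most a fraction $K/m$ of the sets have $\sigma(S)<K$. Call $S$ *deep* if each group has at least two elements inside $S$ and two outside. Apply the first of the following rules that fits.

- If $S$ misses a group, colour it $\bot$.
- If $S$ contains a group, colour it $\top$.
- If $\sigma(S)<K$, give it colour number $\sigma(S)$.
- If $S$ is deep, leave it uncoloured.
- Otherwise colour it $\bot$.

Colour the subsets of $B$ in the same way. For $S\subseteq U$, its *active part* is $S\cap A$ if $w\notin S$, and $S\cap B$ if $w\in S$. The other of these two intersections is its *passive part*. Give $S$ the colour, if any, of its active part.

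At most a fraction $2m(s+1)2^{-s}$ of the subsets of $A$, or of $B$, fail to be deep. This proves (4).

Adding one element to a deep set can produce any checksum without filling a group. So deep sets have upper neighbours of all colours. A set with exactly three elements in each group has only deep upper neighbours, so every colour occurs on a deep set. This proves (2).

For (1), fix $A^*\subseteq A$ and $B^*\subseteq B$ of the given colour. The passive part can be changed freely within the class. From a set without $w$, change the passive part to $B^*$, add $w$, and empty the new passive part. This reaches $B^*+w$. From a set with $w$, change the passive part to $A^*$ and remove $w$, which leads to the previous case.

For (3), it suffices to find a safe step into every set other than $\emptyset$ and out of every set other than $U$. There are three cases.

- *The active part neither misses nor contains a group.* Remove an element so as to obtain the checksum of $\bot$. The resulting set has colour $\bot$, by the first or third rule. Similarly, adding an element gives a set of colour $\top$.
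- *The active part misses a group.* The set has colour $\bot$, so all outgoing steps are safe. If it is nonempty, it has a lower neighbour of colour $\bot$: remove any element other than $w$, or remove $w$ if there is no other.
- *The active part misses no group and contains one.* The set has colour $\top$, so all incoming steps are safe. Unless it is $U$, it has an upper neighbour of colour $\top$: add any element other than $w$, or add $w$ if there is no other. ∎

### 5.3 Every Extension Gives a Facet

Call a labelling *admissible* if it extends this colouring and gives each uncoloured set a profile with values in $\{0,\dots,L\}$ and value $0$ at $\emptyset$. Each uncoloured set has $(L+1)^{2^r-1}$ possible labels.

**Proposition 16.** *For every admissible labelling, $\pi x\le0$ defines a facet of $\Phi$. Different admissible labellings give different facets.*

*Proof.* A safe chain with $Y'=Y$ at each step gives a tight vertex for every $Y$. The same chain with $Y=Z$ and every $Y'=\emptyset$ has $\pi x=-2Lr<0$.

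Suppose that $\mu x$ is constant on the tight vertices. We verify the condition of Lemma 3 in three stages.

*Stage 1: expressing $\mu$ by differences.* For each $S\subseteq U$, fix a safe chain from $\emptyset$ to $S$. Let $\psi_S(Y)$ be the sum of the coefficients of $\mu$ along it when $Y'=Y$ at every step. If $Y$ attains the minimum in (8), then
$$\mu_{i\leftarrow S\cup Y'}=\psi_{S+i}(Y)-\psi_S(Y).\tag{10}$$
To see this, compare two tight vertices with parentless set $Y$. One follows the fixed chain to $S$ and then uses $i\leftarrow S\cup Y'$. The other follows the fixed chain to $S+i$. Both finish along the same safe chain to $U$.

Taking $Y'=\emptyset$ in (10), we find that if $Y_1$ and $Y_2$ both minimise $\gamma_{S+i}-\gamma_S$, then
$$\psi_S(Y_1)-\psi_S(Y_2)=\psi_{S+i}(Y_1)-\psi_{S+i}(Y_2).\tag{11}$$

*Stage 2: using the colours.* By (11) and Lemma 15(1), the functions $\psi_S$ within one colour class differ by constants. The zero profile is a colour. Subtract one function of its class from all the $\psi_S$. This preserves (10) and makes $\psi_S$ a constant function for each $S$ of colour zero.

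Let $Y_1,Y_2$ be neighbours with $\gamma_S(Y_1)-\gamma_S(Y_2)=t\ge0$. We claim that
$$\psi_S(Y_1)-\psi_S(Y_2)=\tau(Y_1,Y_2,t),\tag{12}$$
where $\tau(Y_1,Y_2,t)$ is the corresponding difference on the class of $\rho_{Y_1,Y_2,t}$. If $S$ has an upper neighbour of that colour, this follows from (9) and (11). By Lemma 15(2), that covers all uncoloured sets and one set of each colour. It therefore covers all sets. The zero colour shows that $\tau(Y_1,Y_2,0)=0$.

*Stage 3: linearity of $\tau$.* Let $Y_1,Y_2,Y_3,Y_4$ be a four-cycle of neighbours in $2^Z$. Take a set of colour $t\mathbf 1_{Y_1}+\varepsilon\mathbf 1_{Y_2}$, where $\varepsilon\in\{0,1\}$ and $t\ge\varepsilon$. Applying (12) around the cycle gives
$$\tau(Y_1,Y_2,t-\varepsilon)+\tau(Y_2,Y_3,\varepsilon)=\tau(Y_1,Y_4,t).$$
Any two neighbours of $Y_1$ lie with it on such a cycle. So the case $\varepsilon=0$ shows that $\tau$ does not depend on its second argument, which we now omit. The case $\varepsilon=1$ reads
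$$\tau(Y_1,t)=\tau(Y_1,t-1)+\tau(Y_2,1).$$
Taking $t=1$ shows that $\tau(Y,1)$ has the same value $\lambda$ for all $Y$. Induction then gives $\tau(Y,t)=\lambda t$.

By (12), $\psi_S=\lambda\gamma_S+h(S)$ for some numbers $h(S)$. Equation (10) becomes
$$\mu_{i\leftarrow S\cup Y'}=\lambda\pi_{i\leftarrow S\cup Y'}+h(S+i)-h(S).$$
The terms in $h$ telescope, so the value of $\mu x-\lambda\pi x$ at a vertex depends only on $Y$. Every $Y$ has a tight vertex, so the value is constant. By Lemma 3 we have a facet.

It remains to show that the facets are distinct. By Lemma 15(3), a set $Y$ minimises $\gamma_{S+i}-\gamma_S$ exactly when some tight vertex with parentless set $Y$ uses $i\leftarrow S$. The facet therefore determines the minimisers at every step.

Suppose that two admissible labellings differ at $S$. Both labels vanish at $\emptyset$, so there are neighbours $Y_1,Y_2$ across which the first has difference $t\ge0$ and the second does not have difference $t$. Take the step from $S$ to a set of colour $\rho_{Y_1,Y_2,t}$. By (9), $Y_1$ and $Y_2$ are both minimisers for the first labelling. They cannot both be minimisers for the second. ∎

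**Theorem 17.** *For sufficiently large $p$,*
$$\Big(\frac{cp}{\log^4p}\Big)^{2^p}\le\phi(p)\le(Cp\log p)^{2^p}.$$

*Proof.* The upper bound is Theorem 13. For the lower bound take
$$r=\lceil\log\log p\rceil,\qquad L=\lfloor p/\log^4p\rfloor,\qquad m=\lfloor p/(8\log p)\rfloor,\qquad s=\lceil3\log p\rceil.$$
Then $K=O(p\log\log p/\log^3p)$. Lemma 15 applies and colours a fraction $O(1/\log p)$ of the sets. By Proposition 16 and Lemma 3,
$$\log\phi(p)\ge\big(1-O(1/\log p)\big)\,2^{p-r}(2^r-1)\log(L+1)\ge2^p\big(\log(L+1)-O(1)\big).\qquad∎$$

In particular, $\phi(p+1)=\phi(p)^{2+o(1)}$. Any rule that lifts each facet on a proper subset of $V$ to one facet on $V$ yields at most $2^p\phi(p-1)=\phi(p)^{1/2+o(1)}$ facets. Almost all facets are therefore out of reach of such a rule.

## 6. Conclusions

We have determined how much information a facet of the family variable polytope carries. Under a fixed limit of at least two parents, it is asymptotically $\log p$ bits per family variable. Without a limit, it is asymptotically $\log p$ bits per subset of the nodes. Grouping facets into permutation classes saves at most a factor $p!$, and so changes neither answer.

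The results are asymptotic and do not give the number of facets on five nodes. They also leave intermediate parent set limits partly open. For $\kappa\le p^{1/3}$, Theorem 8 gives $\log\phi(p,\kappa)=\Theta(N\log p)$, but it identifies the leading constant only when $\kappa=p^{o(1)}$. For every $\kappa$, Proposition 5, Lemma 3 and Theorem 13 give
$$\log\phi(p,\kappa)\le(1+o(1))\min(N,2^p)\log p.$$
We do not know whether this is sharp for all $\kappa\ge2$.
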